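# PROJECTION ON A CONVEX SET AS CONDITIONAL EXPECTATION GIVEN A σ-LATTICE, AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Brunk [5] studies projection on an arbitrary closed convex set in Hilbert space, and then treats conditional expectation given a σ-lattice as a special case. The special case appears much better behaved. It preserves order, it reduces $L_p$ norms, and in a probability space $E(X\mid\mathfrak M_n)$ converges almost surely as the σ-lattices $\mathfrak M_n$ expand. We ask how special it really is, and in particular what remains of the theorems on *repeated* conditioning when σ-fields give way to σ-lattices.

Section 3 shows that the general case is contained in the special one. Every real Hilbert space has a linear isometric copy, in $L_2$ of a probability space, on which projection on each closed convex cone is a conditional expectation given a σ-lattice. Arbitrary closed convex sets are represented on a σ-finite space, up to an explicit Gaussian smoothing. Section 4 then establishes the following for probability spaces.

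(a) A bounded sequence with $X_n=E(X_{n+1}\mid\mathfrak M_n)$ and $\mathfrak M_n\subset\mathfrak M_{n+1}$ may diverge almost surely. For $1<p<\infty$ and every $N$ we find the exact best constant in $E\max_{0\le n\le N}|X_n|^p\le K\,E|X_N|^p$. It is asymptotic to $\frac12(pN/(p-1))^{1/2}$, and it is the same whether or not the σ-lattices are required to be nested.

(b) Conditioning an indicator alternately on one σ-field and one σ-lattice may produce almost sure divergence, with or without convergence in norm. For a fixed number $k\ge2$ of σ-lattices used cyclically, and $2\le p<\infty$, the best constant in the corresponding inequality for $N$ steps has order $(\log N)^{1/2}$.

For nested σ-fields, and for σ-fields used cyclically, such sequences converge almost surely and the constants stay bounded.

**2. Successive projections on closed convex sets.** Let $H$ be a real Hilbert space and $P(x\mid A)$ the point of a nonempty closed convex set $A$ nearest to $x$. By [5], Section 2, a point $y\in A$ is $P(x\mid A)$ if and only if

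$$(x-y,z-y)\le0\quad\text{for all }z\in A.\tag{2.1}$$

For a cone the condition reads

$$(x-y,y)=0,\qquad (x-y,z)\le0\quad\text{for all }z\in A,\tag{2.2}$$

and then $\|x-y\|^2=\|x\|^2-\|y\|^2$.

We need one auxiliary estimate and three examples. For two sets an estimate of this kind is in Bauschke and Tung [3], Theorem 3.1; for subspaces compare Badea and Seifert [2].

**LEMMA 2.1.** *Let $A_1,A_2,\dots$ be closed convex cones with $A_{m+k}=A_m$, where $k\ge2$, and let $x_m=P(x_{m-1}\mid A_m)$. Then*
$$\sum_{m\ge1}m\|x_m-x_{m+k}\|^2\le k^4\|x_0\|^2.$$

PROOF. We may take $\|x_0\|=1$. Put
$$r_m=x_{m-1}-x_m,\qquad d_m=x_m-x_{m+k}=\sum_{i=1}^k r_{m+i},\qquad e_m=d_{m-1}-d_m=r_m-r_{m+k}.$$
Then $\sum\|r_m\|^2\le1$ and $\sum\|d_m\|^2\le k^2$. For $m\ge1$, (2.1) gives $(r_m,d_m)\ge0\ge(r_{m+k},d_m)$. Hence $(e_m,d_m)\ge0$, and
$$\|e_m\|^2\le\|d_{m-1}\|^2-\|d_m\|^2.\tag{2.3}$$
For $j\ge k$ the same inequalities give
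$$\|d_j\|^2\le\sum_{i=1}^k(r_{j+i},d_j-d_{j+i-k})\le\sum_{i=1}^{k-1}\sum_{l=0}^{k-1-i}\|r_{j+i}\|\,\|e_{j-l}\|.\tag{2.4}$$
Let $T=\sum_{m=1}^Jm\|d_m\|^2$. Summation by parts in (2.3) yields $\sum_{m=2}^J(m-1)^2\|e_m\|^2\le2T$. Multiply (2.4) by $j-k+1$, which is at most $j-l-1$, sum over $k\le j\le J$, and apply Schwarz's inequality for each pair $(i,l)$. The result is
$$T\le\tfrac12k(k-1)(2T)^{1/2}+(k-1)k^2.$$
Thus $T\le\frac12k^2(k-1)^2+2(k-1)k^2\le k^4$. ∎

**EXAMPLE 2.1.** Let $\gamma(t)\in L_2(\mathbb R)$ be the function $u\mapsto(2/\pi)^{1/4}e^{-(u-t)^2}$. Then $(\gamma(s),\gamma(t))=e^{-(s-t)^2/2}$, and $\gamma(t)\to0$ weakly as $|t|\to\infty$. (Such curves are also used in [3].) For all integers $n$ put
$$t_n=\operatorname{sgn}(n)\log(1+|n|),\quad\delta_n=t_{n+1}-t_n,\quad\rho_n=\exp\Big(-\tfrac12\sum_{j\ge n}\delta_j^2\Big),\quad x_n=\rho_n\gamma(t_n).$$
We have $\rho_n<1$ and $\inf\rho_n>0$. Let $A_n$ be the closed convex cone generated by $\gamma(t_m)$, $m\le n$. For $m\le n$ and $d=t_n-t_m$,
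$$(x_{n+1}-x_n,\gamma(t_m))=\rho_ne^{-d^2/2}(e^{-d\delta_n}-1)\le0,$$
with equality when $m=n$. By (2.2), $x_n=P(x_{n+1}\mid A_n)$.

**EXAMPLE 2.2.** Fix an integer $m\ge1$, and put $\Lambda=\log(2m+1)$ and $\lambda=(3\Lambda/2)^{1/2}>1$. In the $(s,h)$-plane let $A$ be the $s$-axis and $B=\{h\ge\lambda^{-1}e^{-\lambda s}\}$. Start at the origin and project alternately on $B$ and $A$. Then $x_{2n}=(s_n,0)$ and $x_{2n+1}=(s_{n+1},\lambda^{-1}e^{-\lambda s_{n+1}})$, where
$$\delta_n=s_{n+1}-s_n=\lambda^{-1}e^{-2\lambda s_{n+1}}\le1/\lambda.$$
The squared lengths of the two steps from $x_{2n}$ to $x_{2n+2}$ add up to $\delta_n^2+2\delta_n/\lambda\le3\delta_n/\lambda$.

The numbers $u_n=2\lambda s_n$ satisfy $u_{n+1}-u_n=2e^{-u_{n+1}}$. Thus $e^{u_{n+1}}-e^{u_n}\le2$, so that $e^{u_n}\le2n+1$, and consequently $u_{n+1}-u_n\ge2/(2n+3)$. It follows that $\Lambda/3\le\log((2m+3)/3)\le u_m\le\Lambda$. We conclude that
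$$\sum_{n=1}^{2m}\|x_n-x_{n-1}\|^2\le1,\qquad s_m\ge(\Lambda/54)^{1/2},\qquad0<s_{n+1}-s_n\le1.\tag{2.5}$$

**EXAMPLE 2.3.** We quote a theorem of Hundal [13]; another proof is in [3], Proposition 4.1 and Theorem 6.1. In $\ell_2$ there are a closed linear hyperplane $A$, a closed convex cone $B$ with $A\cap B=\{0\}$, and a point $x_0$ with the following property. The sequence $x_n$ obtained by projecting alternately on $A$ and $B$ tends weakly to $0$, while $\inf\|x_n\|>0$.

**3. Representation of projections by σ-lattices.** Let $(\Omega,\mathfrak A,\mu)$ be a σ-finite measure space, in which sets differing by null sets are identified. A σ-lattice $\mathfrak M\subset\mathfrak A$ contains $\varnothing$ and $\Omega$ and is closed under countable unions and intersections. The cone $L_2(\mathfrak M)$ consists of those $Z\in L_2$ with $[Z>a]\in\mathfrak M$ for all real $a$, and $E(X\mid\mathfrak M)=P(X\mid L_2(\mathfrak M))$.

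Call $V\subset\mathbb R^{\mathbb N}$ an *upper set* if $u\in V$ and $u'\ge u$ coordinatewise imply $u'\in V$. For a family $\mathcal U$ of random variables, let $\mathfrak M(\mathcal U)$ consist of the sets $[(U_1,U_2,\dots)\in V]$, with $U_i\in\mathcal U$ and $V$ a Borel upper set. This is a σ-lattice, and it increases with $\mathcal U$. If $\mathcal U=-\mathcal U$ it is a σ-field, because $-V^c$ is an upper set whenever $V$ is.

**LEMMA 3.1.** *Let $X\in L_1\cap L_2$, $Y\in L_1\cap L_2(\mathfrak M)$ and $D=X-Y$. If $\int D\,d\mu=\int DY\,d\mu=0$, and $\int_CD\,d\mu\le0$ for all $C\in\mathfrak M$, then $Y=E(X\mid\mathfrak M)$.*

PROOF. For $Z\in L_2(\mathfrak M)$ write $Z=\int_0^\infty I[Z>a]\,da-\int_{-\infty}^0I[Z\le a]\,da$. Fubini's theorem gives $\int DZ\,d\mu\le0$, and (2.2) applies. ∎

Let $G$ be an isonormal process for $H$ on a probability space $(\Omega_0,\Pr)$, that is, a linear isometry of $H$ onto a space of centered normal variables. For $v\ge0$ and a standard normal variable $\eta$, set
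$$\Gamma_v\varphi(w)=E\varphi(w+v^{1/2}\eta),\qquad Q_v\varphi(w)=\Gamma_v\varphi(w-v/2).$$
Both families of operators are semigroups. For a closed convex cone $A$ put $\mathfrak M_A=\mathfrak M(\{G(z):z\in A\})$. This is a σ-field when $A$ is a subspace.

**THEOREM 3.1.** *Let $A$ be a closed convex cone, $x\in H$ and $y=P(x\mid A)$. Then*
$$E(G(x)\mid\mathfrak M_A)=G(y).$$
*For every bounded nondecreasing $\varphi$,*
$$E(\varphi(G(x))\mid\mathfrak M_A)=(\Gamma_{\|x-y\|^2}\varphi)(G(y)).$$

PROOF. The first formula is the second with $\varphi(w)=w$, and we treat them together. We may suppose $\sigma=\|x-y\|>0$. Put $e=(x-y)/\sigma$ and $\xi=G(e)$. Then $\xi$ is independent of the σ-field $\mathfrak F$ generated by $G(z)$, $z\perp e$. By (2.2), $G(y)$ is $\mathfrak F$-measurable. Thus $X=\varphi(G(y)+\sigma\xi)$ has ordinary conditional expectation $Y=(\Gamma_{\sigma^2}\varphi)(G(y))$ given $\mathfrak F$. This gives the two equalities in Lemma 3.1. Also $Y\in L_2(\mathfrak M_A)$, since $Y$ is a nondecreasing function of $G(y)$.

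For $z\in A$,
$$G(z)=G(z-(z,e)e)+(z,e)\xi,\qquad(z,e)\le0.$$
Given $\mathfrak F$, the indicator of any $C\in\mathfrak M_A$ is therefore a nonincreasing function of $\xi$, while $X$ is a nondecreasing function of $\xi$. By Chebyshev's inequality for monotone functions their conditional covariance is nonpositive. Hence $E[I_C(X-Y)]\le0$, and Lemma 3.1 applies. ∎

For subspaces the first formula is classical, and Lan, Hu and Sun [16] use it to carry examples about orthogonal projections over to σ-fields. In passing to cones, monotonicity in $\xi$ takes the place of independence.

For general convex sets take
$$\Omega=\mathbb R\times\Omega_0,\qquad d\mu=e^{-t}dt\,d\Pr,\qquad W_x=t+G(x)-\tfrac12\|x\|^2,$$
and put $\mathfrak N_A=\mathfrak M(\{W_z:z\in A\})$. This space and the change of variables below are borrowed from the theory of the Brown–Resnick processes [4]. Each $W_x$ has distribution $e^{-w}dw$. Let $\mathcal C$ be the class of bounded, nonnegative, nondecreasing $\varphi$ with $\int\varphi(w)e^{-w}dw<\infty$. The operators $Q_v$ preserve this integral and map $\mathcal C$ into itself.

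**THEOREM 3.2.** *Let $A$ be a nonempty closed convex set, $x\in H$, $y=P(x\mid A)$ and $\varphi\in\mathcal C$. Then*
$$E(\varphi(W_x)\mid\mathfrak N_A)=(Q_{\|x-y\|^2}\varphi)(W_y).$$
*If $A$ is an affine subspace, $\mathfrak N_A$ may be replaced by the σ-field it generates.*

PROOF. Replace the coordinate $t$ by $w=W_y$. The measure becomes the product of $e^{-w}dw$ and $\exp(G(y)-\|y\|^2/2)\,d\Pr$. Under the second factor $\tilde G(z)=G(z)-(z,y)$ is isonormal, and
$$W_z=w+\tilde G(z-y)-\tfrac12\|z-y\|^2.$$
Define $\sigma>0$ and $e$ as before, put $\xi=\tilde G(e)$, and hold fixed $w$ and $\tilde G(z)$ for $z\perp e$. Then $W_x=w+\sigma\xi-\sigma^2/2$. So $\varphi(W_x)$ is nondecreasing in $\xi$, with mean $Q_{\sigma^2}\varphi(w)$. For $z\in A$, the variable $W_z$ is an affine function of $\xi$ with slope $(z-y,e)$, which is nonpositive by (2.1). Chebyshev's inequality and Fubini's theorem now give the hypotheses of Lemma 3.1. If $A$ is affine all these slopes vanish, and $\int_CD\,d\mu=0$ for every $C$ in the generated σ-field. ∎

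The semigroup property shows that entire orbits are reproduced.

**COROLLARY 3.1.** *Let $x_n=P(x_{n-1}\mid A_n)$, $v_n=\sum_{j=1}^n\|x_j-x_{j-1}\|^2$ and $\varphi\in\mathcal C$. Then $X_n=(Q_{v_n}\varphi)(W_{x_n})$ satisfies $X_n=E(X_{n-1}\mid\mathfrak N_{A_n})$. If the $A_n$ are cones, the same holds for $X_n=(\Gamma_{v_n}\varphi)(G(x_n))$ and $\mathfrak M_{A_n}$.*

The next lemma returns us to probability spaces, and the one after it turns weak convergence into almost sure oscillation.

**LEMMA 3.2.** *Let $X_0\in L_2(\mu)$ and $X_n=E(X_{n-1}\mid\mathfrak M_n)$. Let $S_j\uparrow\Omega$, with $0<\mu(S_j)<\infty$. Define $X_n^j$ by the same recursion on $S_j$, using the normalized measure, the restriction of $X_0$ and the traces of the $\mathfrak M_n$, and extend it by zero. Then $X_n^j\to X_n$ in $L_2(\mu)$ for each $n$.*

PROOF. Let $\mathfrak M_n^j$ consist of the measurable sets which agree on $S_j$ with a member of $\mathfrak M_n$. Then $X_n^j=E(X_{n-1}^j\mid\mathfrak M_n^j)$, since the minimization splits over $S_j$ and its complement. As $j\to\infty$ these σ-lattices decrease to $\mathfrak M_n$: if $C$ agrees with $C_j\in\mathfrak M_n$ on $S_j$ for every $j$, then $C=\liminf C_j$. Projections on decreasing closed convex cones converge strongly to the projection on their intersection ([5], proof of Theorem 2.5). Since projections do not increase distances, induction on $n$ finishes the proof. ∎

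**LEMMA 3.3.** *If $x_n\to0$ weakly and $\inf\|x_n\|>0$, then almost surely $\limsup G(x_n)=\infty$ and $\liminf G(x_n)=-\infty$.*

PROOF. The Gram–Schmidt process gives a subsequence $u_j$ of $x_n/\|x_n\|$ and an orthonormal sequence $e_j$ with $\|u_j-e_j\|\le2^{-j}$. Then $G(u_j)-G(e_j)\to0$ almost surely, and the $G(e_j)$ are independent standard normal variables. ∎

**4. Applications.** The statements in this section concern probability spaces. We consider first nested σ-lattices, and then a fixed cycle of them. Write $\Phi$ for the standard normal distribution function and $\chi$ for the indicator of $(0,\infty)$. Thus $\Gamma_v\chi(w)=\Phi(wv^{-1/2})$ for $v>0$.

Because the tower property fails, nested σ-lattices admit three notions of martingale. Sequences $E(X\mid\mathfrak M_n)$ converge, by [5]; see also Brunk and Johansen [6]. The definition suggested in [5] requires $X_n=E(X_m\mid\mathfrak M_n)$ for all $m\ge n$. The third notion requires this only for $m=n+1$.

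REMARK 4.1. The second notion yields only ordinary martingales. Under it, $D=X_{n+1}-X_n$ is orthogonal to every $X_j$ with $j\le n$, by (2.2). Let $f$ be a Lipschitz function of finitely many of these $X_j$, and let $S$ be their sum. For large $L$ both $LS+f$ and $LS-f$ are continuous nondecreasing functions of the $X_j$, and so belong to $L_2(\mathfrak M_n)$. Hence $E(Df)=0$ by (2.2), and $X_n$ is a martingale for the σ-fields it generates.

The third notion behaves quite differently.

**THEOREM 4.1.** *There are σ-lattices $\mathfrak M_n\subset\mathfrak M_{n+1}$ and random variables $0<X_n<1$, indexed by all integers, such that $X_n=E(X_{n+1}\mid\mathfrak M_n)$ and the following holds. Along each sequence of indices tending to $\infty$ or to $-\infty$, almost surely $\limsup X_n=1$ and $\liminf X_n=0$.*

PROOF. In Example 2.1 take $\mathfrak M_n=\mathfrak M_{A_n}$ and
$$X_n=(\Gamma_{1-\rho_n^2}\chi)(G(x_n))=\Phi\big(G(x_n)(1-\rho_n^2)^{-1/2}\big).$$
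Since $\|x_{n+1}-x_n\|^2=\rho_{n+1}^2-\rho_n^2$, Theorem 3.1 gives the martingale relation. Lemma 3.3 gives the rest. ∎

We now determine what replaces Doob's inequality. Fix $1<p<\infty$, put $p'=p/(p-1)$, and let
$$F(y)=\int_1^y(1-t^{-p})\,dt=y-1+\frac{y^{1-p}-1}{p-1},\qquad y>0.$$
To each $a>1$ corresponds one $b\in(0,1)$ with $F(b)=F(a)$. As $a$ runs through $(1,p']$, the ratio $(p'-b)/(a-b)=1+(p'-a)/(a-b)$ decreases continuously from $\infty$ to $1$. We may therefore set $K_0=1$ and define $b_n<1<a_n$ and $K_{n+1}$ recursively by
$$F(a_n)=F(b_n),\qquad\frac{p'-b_n}{a_n-b_n}=K_n,\qquad K_{n+1}=K_n+\frac{F(a_n)}{a_n-b_n}.\tag{4.1}$$
For $p=2$, for example, $K_1=4/3$ and $K_2=(7+2\sqrt{13})/9$.

**THEOREM 4.2.** *Let $1<p<\infty$, let $\mathfrak M_0,\dots,\mathfrak M_{N-1}$ be any σ-lattices, let $X_N\in L_2\cap L_p$, and put $X_n=E(X_{n+1}\mid\mathfrak M_n)$. Then*
$$E\max_{0\le n\le N}|X_n|^p\le K_N\,E|X_N|^p.\tag{4.2}$$
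*For each $N$ the constant is the best valid on all probability spaces. It remains so if the $\mathfrak M_n$ are required to increase with $n$, and also if they are instead required to be σ-fields. Moreover $K_N\sim\frac12(p'N)^{1/2}$.*

PROOF. *The inequality.* Write $a=a_n$, $b=b_n$ and $c=p'/(a-b)$. From (4.1),
$$K_{n+1}=cb^{1-p}/p,\qquad K_{n+1}-1=ca^{1-p}/p.$$
For $t>0$ the convex function $y\mapsto ct^{1-p}|y|^p/p-c(y-1)$ has its minimum $(p'-t)/(a-b)$ at $y=t$. This minimum is $K_n$ for $t=b$ and $K_n-1$ for $t=a$. Hence
$$K_n+(|y|^p-1)^+\le K_{n+1}|y|^p-c(y-1).$$
By homogeneity, for all real $x$ and $y$,
$$K_n|x|^p+(|y|^p-|x|^p)^+\le K_{n+1}|y|^p-c\operatorname{sgn}(x)|x|^{p-1}(y-x),\tag{4.3}$$
with equality if $y=ax$ or $y=bx$.

By [5], Theorem 3.1, $X_n$ is the ordinary conditional expectation of $X_{n+1}$ given $X_n$. Thus $X_n\in L_p$, and the last term of (4.3) has mean zero when $x=X_n$ and $y=X_{n+1}$. Take expectations, add over $n$, and use
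$$\max_{n\le N}|X_n|^p\le|X_0|^p+\sum_{n<N}(|X_{n+1}|^p-|X_n|^p)^+.\tag{4.4}$$
This proves (4.2).

*An extremal sequence.* Equality holds in (4.3) and (4.4) for a sequence which is multiplied by $a_n$ up to some time and by $b_n$ afterwards. We construct one on a σ-finite space.

Put $\theta=(p+1)/2$ and $q_n=(1-b_n)/(a_n-b_n)$, so that $q_na_n+(1-q_n)b_n=1$. Since $F''(t)=pt^{-2\theta}$, Taylor's formula turns $F(a_n)=F(b_n)$ into $(a_n-1)\alpha^{-\theta}=(1-b_n)\beta^{-\theta}$, where $b_n<\beta<1<\alpha<a_n$. Therefore
$$(b_n/a_n)^\theta\le q_n/(1-q_n)\le1.\tag{4.5}$$
Define
$$f_0(l)=e^{-\theta l}I[l<0],\qquad f_{n+1}(l)=q_nf_n(l-\log a_n)+(1-q_n)f_n(l-\log b_n).$$
By induction $e^{\theta l}f_n(l)$ is nonincreasing, so that $f_n(l-\log b_n)\le(b_n/a_n)^\theta f_n(l-\log a_n)$. The first inequality of (4.5) gives $f_{n+1}(l)\le2q_nf_n(l-\log a_n)$, and the second gives $q_{n+1}\le\frac12$. With $\pi_0=1$ and $\pi_n=a_0\cdots a_{n-1}$, the functions $g_n(l)=q_nf_n(l+\log\pi_n)$ consequently satisfy
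$$f_0\ge g_0\ge g_1\ge\cdots.$$

Let $\Omega=\{(l,u):0<u<f_0(l)\}$ carry plane Lebesgue measure $\mu$. The sets $U_n=\{(l,u):0<u<g_n(l)\}$ decrease. Put $Z_0=e^l$, and
$$Z_{n+1}=a_nZ_n\ \text{ on }U_n,\qquad Z_{n+1}=b_nZ_n\ \text{ off }U_n.$$
These variables are bounded, and they belong to $L_p$ because $\theta<p$.

On $U_n$ we have $Z_n=\pi_ne^l$, so that the distribution of $\log Z_n$ on $U_n$ has density $q_nf_n$. If its density on $\Omega$ is $f_n$, its density off $U_n$ is $(1-q_n)f_n$, and $\log Z_{n+1}$ has density $f_{n+1}$. By induction these statements hold for all $n$. In particular $\int Z_n^{p-1}(Z_{n+1}-Z_n)\,d\mu=0$. Equality in (4.3) and (4.4) now yields
$$\int\max_{n\le N}Z_n^p\,d\mu=K_N\int Z_N^p\,d\mu.\tag{4.6}$$

*The martingale property.* For $\epsilon>0$ put
$$\varphi_N(x)=(x-\epsilon)^+,\qquad\varphi_n(x)=q_n\varphi_{n+1}(a_nx)+(1-q_n)\varphi_{n+1}(b_nx).$$
On $[0,\infty)$ each $\varphi_n$ is nondecreasing, vanishes near $0$, and lies between $(x-\epsilon)^+$ and $x$. Hence the variables $X_n=\varphi_n(Z_n)$, $n\le N$, are bounded and vanish outside a set $S=[l>-L]$ of finite measure.

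Let $\mathfrak M_n=\mathfrak M(\{Z_0,\dots,Z_n\})$ and $D=X_{n+1}-X_n$. Then $D\le0$ off $U_n$, and the densities found above give
$$\int\psi(Z_n)D\,d\mu=0\quad\text{for every bounded Borel }\psi.\tag{4.7}$$
Let $C=[(Z_0,\dots,Z_n)\in V]$, with $V$ a Borel upper set, and take
$$\psi(x)=I_V(x\pi_0/\pi_n,\dots,x\pi_n/\pi_n).$$
For $j\le n$ we have $Z_j\ge Z_n\pi_j/\pi_n$ everywhere, with equality on $U_n$. Thus $I_C\ge\psi(Z_n)$, with equality on $U_n$, and
$$\int_CD\,d\mu\le\int\psi(Z_n)D\,d\mu=0.$$

All these integrals may be taken over $S$. Restrict to $S$ and normalize the measure. By Lemma 3.1, $X_n=E(X_{n+1}\mid\mathfrak M_n)$, and the $\mathfrak M_n$ increase. By (4.7), $X_n$ is also the conditional expectation of $X_{n+1}$ given the σ-field generated by $Z_n$. As $\epsilon\to0$, the ratio $E\max X_n^p/EX_N^p$ tends to $K_N$, by (4.6) and dominated convergence. Both assertions of sharpness follow.

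*Growth.* The $K_n$ increase. Were they bounded, $a_n$ would decrease to a limit greater than $1$, and the increments in (4.1) would not tend to zero. Thus $K_n\to\infty$ and $\delta=a_n-1\to0$. Since $1-b_n\sim\delta$ and $F(a_n)\sim p\delta^2/2$,
$$K_n\sim\frac1{2(p-1)\delta},\qquad K_{n+1}-K_n\sim\frac{p\delta}4.$$
Hence $K_{n+1}^2-K_n^2\to p'/4$. ∎

If both restrictions in Theorem 4.2 are imposed together, the constant is at most Doob's $(p')^p$; Cox [9] studies its sharp form for martingales of fixed length. For σ-fields which are not nested, Akcoglu and King [1] give an example of pointwise divergence. Fritz and Rivera [12] approximate every measure preserving automorphism of a standard space by products of conditional expectations. We know of no earlier determination of the constant in (4.2), even for σ-fields which are not nested.

We turn to conditioning in cyclic order. For two σ-fields, Burkholder and Chow [7] proved almost sure convergence in the square integrable case, and Stein [18] and Rota [17] treated $L_p$, $p>1$. Delyon and Delyon [10] and Cohen [8] extended the convergence, with a maximal inequality, to any fixed cycle of σ-fields. The divergent products of five σ-fields in Komisarski [14], and of three in [16], use orders which are not periodic. Krengel and Lin [15] give examples of failure of norm convergence for general order preserving nonexpansive maps. The next theorem shows that a single σ-lattice, in a cycle of length two, is enough for divergence.

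**THEOREM 4.3.** *There are a σ-field $\mathfrak F$, a σ-lattice $\mathfrak M$ and an indicator $X_0$ such that the sequence $X_n$ obtained by conditioning alternately on $\mathfrak F$ and $\mathfrak M$ satisfies*
$$\limsup X_n=1,\qquad\liminf X_n=0\quad\text{almost surely}.$$
*One can arrange in addition either* (i) *that no subsequence converges in probability, or* (ii) *that $X_n\to\frac12$ in $L_2$.*

PROOF. For (i), take $A$, $B$ and $x_n$ from Example 2.3, and put $\mathfrak F=\mathfrak M_A$, $\mathfrak M=\mathfrak M_B$ and $X_0=\chi(G(x_0))$. By Corollary 3.1, for all large $n$,
$$X_n=\Phi\big(G(x_n)(\|x_0\|^2-\|x_n\|^2)^{-1/2}\big).\tag{4.8}$$
Lemma 3.3 applies to every subsequence. So no subsequence converges almost surely, and hence none converges in probability.

For (ii), use Lemma 3.3 to choose $N_j$ with
$$\Pr\Big[\max_{n\le2N_j}2^{-j}G(x_n)>2j\Big]\ge1-1/j.$$
Let $B_j\subset B$ be the convex cone generated by $x_2,x_4,\dots,x_{2N_j}$. The orbit $x_n^j$ of $x_0$ under alternate projection on $A$ and $B_j$ agrees with $x_n$ for $n\le2N_j$. It is bounded, it lies in a finite dimensional space, and its steps tend to zero. Its cluster points therefore lie in $A\cap B_j=\{0\}$, and $x_n^j\to0$.

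In the direct sum of countably many copies of $\ell_2$, alternate projection on the subspace $\bigoplus A$ and the cone $\bigoplus B_j$ has the orbit $y_n=(2^{-j}x_n^j)_{j\ge1}$. By dominated convergence $y_n\to0$ in norm. For an isonormal process on the direct sum we have $G(y_n)=\sum_j2^{-j}G_j(x_n^j)$, with the $G_j$ independent.

Condition on $G_j$, and take the first $n\le2N_j$, if any, for which the $j$th term exceeds $2j$. The sum of the other terms is then centered normal with variance at most $\|x_0\|^2$. Thus $\Pr[\sup_nG(y_n)>j]\to1$. It follows that $\limsup G(y_n)=\infty$ almost surely, and by symmetry $\liminf G(y_n)=-\infty$. Formula (4.8), with $y_n$ in place of $x_n$, gives (ii). ∎

**THEOREM 4.4.** *Let $k\ge2$ and $2\le p<\infty$. Let $C_N$ be the least constant such that*
$$E\max_{0\le n\le N}|X_n|^p\le C_N\,E|X_0|^p$$
*on every probability space, whenever $X_0\in L_p$, $X_n=E(X_{n-1}\mid\mathfrak M_n)$, and the σ-lattices satisfy $\mathfrak M_{n+k}=\mathfrak M_n$. There are positive $c$ and $c'$, depending only on $k$ and $p$, such that*
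$$c(\log N)^{1/2}\le C_N\le c'(\log N)^{1/2}\qquad(N\ge k).$$
*The lower bound holds even if $X_0$ is an indicator and $\mathfrak M_2=\dots=\mathfrak M_k$ is a σ-field.*

PROOF. *Upper bound.* We have
$$\max_{n\le N}X_n^2\le\sum_{j=0}^kX_j^2+\sum_{m=1}^N|X_{m+k}^2-X_m^2|$$
and $E|X_{m+k}^2-X_m^2|\le2\|X_0\|\,\|X_{m+k}-X_m\|$. By Lemma 2.1 and Schwarz's inequality, the constant for $p=2$ is at most
$$R=k+1+2k^2(1+\log N)^{1/2}.$$

For $p>2$ we use the known facts that $E(\cdot\mid\mathfrak M)$ commutes with addition of constants and preserves order. To check the latter, let $X\le X'$ have projections $Y$ and $Y'$, and test (2.1) with $Y\wedge Y'$ and $Y\vee Y'$ respectively. This gives $\|(Y-Y')^+\|^2\le(X-X',(Y-Y')^+)\le0$.

For $t>0$ we have $-t+((X_0+t)\wedge0)\le X_0\le t+(X_0-t)^+$. Applying the case $p=2$ to the two truncated variables, we obtain
$$\Pr\Big[\max_{n\le N}|X_n|>2t\Big]\le Rt^{-2}E\big(X_0^2\,I[|X_0|>t]\big).$$
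Integration against $2^ppt^{p-1}dt$, as in Marcinkiewicz's interpolation theorem [11], gives $C_N\le2^ppR/(p-2)$.

*Lower bound.* Take Example 2.2 with $m=\lfloor N/k\rfloor$. On the space of Theorem 3.2 let $\mathfrak M_1=\mathfrak N_B$, and let each of $\mathfrak M_2,\dots,\mathfrak M_k$ be the σ-field generated by $\mathfrak N_A$. Take $X_0=\chi(W_0)$, so that $\int X_0^p\,d\mu=1$. With $g=G((1,0))$, Theorem 3.2 and (2.5) give, for $n\le m$,
$$X_{kn}=(Q_{v_{2n}}\chi)(t+s_ng-s_n^2/2),\qquad v_{2n}\le1.$$
If $v\le1$ and $w>\frac12$, then $Q_v\chi(w)\ge\frac12$. If $0\le g\le s_m$, some $s_n$ lies within $\frac12$ of $g$, and for this $n$ we have $s_ng-s_n^2/2\ge g^2/2-1/8$. Thus $\max_{n\le N}X_n\ge\frac12$ on the set
$$[\,0\le g\le s_m,\ t>5/8-g^2/2\,].$$
Its measure is
$$\int_0^{s_m}e^{u^2/2-5/8}(2\pi)^{-1/2}e^{-u^2/2}\,du=\frac{e^{-5/8}s_m}{(2\pi)^{1/2}}\ge e^{-5/8}\Big(\frac{\log(2m+1)}{108\pi}\Big)^{1/2}.$$
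Lemma 3.2, with Fatou's lemma along an almost everywhere convergent subsequence, transfers this estimate to probability spaces. Hence $C_N$ is at least $2^{-p}$ times the last expression. Restriction preserves indicators and σ-fields, so the final assertion also follows. ∎

REMARK 4.2. The proof of the lower bound is valid also for $1<p<2$. We have not proved a matching upper bound in that range.
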